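\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rout}{\mathcal{R}_\text{out}}

\begin{document}

\title{A Single-Block Proof of the Capacity Region of the Restricted Two-Way Relay Channel with a Deterministic Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong and Johnson found the capacity region of the two-way relay channel with a discrete deterministic uplink and a memoryless downlink, under the restriction that the users' encoders ignore what they receive. This paper gives a short, self-contained proof of their theorem. Every entry of every encoding table, including the relay's, is drawn at random, and each user makes one maximum-likelihood decision. One likelihood-ratio estimate then yields both the uplink and the downlink constraints. Block Markov coding, typical sequences, and earlier coding theorems are not used.
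\end{abstract}

\section{Introduction}

In the two-way relay channel (TWRC), two users with no direct link swap messages. They reach a relay over a shared {\em uplink}, and the relay reaches them over a broadcast {\em downlink}. The channel is {\em restricted} if a user's inputs are determined by its message alone. Ong and Johnson~\cite{oj} proved that the cut-set bound is the capacity region of the restricted TWRC whenever the uplink is deterministic.

Three routes to this theorem are known: (i) the first proof in \cite{oj} matches the outer bound of Fong and Yeung~\cite{fy} with the compress-forward region of Schnurr et al.~\cite{sos}, by studying the extreme points of the uplink region; (ii) noisy network coding~\cite{nnc} can be specialized to this channel; and (iii) the relay can map each received block to a random codeword, which the users decode before they decode the messages. The third route is the simplest. It was outlined in \cite[Sec.~V]{oj} and carried out in full, for any number of users, in \cite{oj2}. All three divide time into many blocks and rest on joint typicality.

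The proof given here has one block and one decoding step. At each time, the relay sends a random function of {\em everything it has received so far}. Compare a wrong message with the true one. While the two produce the same uplink outputs, the wrong message needs a new coincidence at every channel use, and this costs the uplink entropy. Once the outputs have differed, the relay's symbols for the two messages are independent for the rest of the block, and every channel use costs the downlink mutual information. So the code is reliable when the rate is below both costs. Lemma~\ref{lemma:error} makes this precise.

The tools are not new. Random relay maps, analyzed by asking which nodes can distinguish two messages, come from Ahlswede et al.~\cite{acly} and Avestimehr et al.~\cite{adt}. The relay's map here is a random tree code, and sorting competitors by their first point of divergence is the classical way to analyze such codes~\cite{forney}. The closest construction that we know is the sequential random binning of Chang, Draper, and Sahai~\cite{cds} for streaming sources. Raising a union bound to a fractional power is due to Gallager~\cite{gallager}, and decoding a message without recovering the relay's observation appears in \cite{adt,nnc}. The contribution of this paper is the observation that a tree code at the relay reduces the achievability proof for this channel to one estimate.

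Section~\ref{sec:outer} proves the converse, and Section~\ref{sec:capacity} proves achievability. Section~\ref{sec:compare} compares the argument with route (iii), and Section~\ref{sec:power} adds a power constraint for Gaussian downlinks.

\section{Channel Model}

We keep the notation of \cite{oj}. The relay is node 0, the users are nodes 1 and 2, and node $i$ has input $X_i$ and output $Y_i$. The uplink has finite or countable alphabets, and
\begin{equation*}
Y_0=f(X_1,X_2)
\end{equation*}
for a fixed function $f$. The downlink is any memoryless channel $p^*(y_1,y_2|x_0)$, whose marginals $p^*(y_i|x_0)$ may be probability mass functions or densities. Bold letters denote sequences of length $n$. We write $Y_0^t=(Y_{0,1},\dotsc,Y_{0,t})$, which is the empty string for $t=0$, and $\log$ is to base 2.

A code of length $n$ and rates $(R_1,R_2)$ has: (i) independent messages $W_1,W_2$, with $W_i$ uniform on $M_i=\lceil 2^{nR_i}\rceil$ values; (ii) a codeword $\boldsymbol{X}_i(w)$ for each message $w$ of user $i$; (iii) a relay map $G$, defined on strings of length less than $n$, with $X_{0,t}=G(Y_0^{t-1})$; and (iv) estimates $\hat W_1$ and $\hat W_2$, computed from $(W_2,\boldsymbol{Y}_2)$ and $(W_1,\boldsymbol{Y}_1)$ respectively.

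A rate pair is achievable if codes of these rates can make $\Pr\{(\hat W_1,\hat W_2)\neq(W_1,W_2)\}$ arbitrarily small. The closure of the set of such pairs is the capacity region $\mathcal{C}$.

\section{Capacity Outer Bound} \label{sec:outer}

Define
\begin{align*}
\mathcal{R}_1 \triangleq \big\{ &(R_1,R_2)\in\mathbb{R}_+^2: R_1\le H(Y_0|X_2),\\
&\quad R_2\le H(Y_0|X_1), \text{ for some } p(x_1)p(x_2)\big\},\\
\mathcal{R}_2 \triangleq \big\{ &(R_1,R_2)\in\mathbb{R}_+^2: R_1\le I(X_0;Y_2),\\
&\quad R_2\le I(X_0;Y_1), \text{ for some } p(x_0)\big\},
\end{align*}
and, with $\mathsf{Conv}$ for the convex hull,
\begin{equation*}
\Rout\triangleq\mathsf{Conv}(\mathcal{R}_1)\cap\mathcal{R}_2 .
\end{equation*}
These are the regions of \cite{oj}, because a deterministic uplink has $I(X_1;Y_0|X_2)=H(Y_0|X_2)$ and $I(X_2;Y_0|X_1)=H(Y_0|X_1)$. A point of $\mathsf{Conv}(\mathcal{R}_1)$ or $\mathcal{R}_2$ stays in that set if a coordinate is scaled down.

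\begin{remark} \label{remark:closed}
For finite alphabets, $\mathcal{R}_1$ and $\mathcal{R}_2$ are compact by continuity, so $\Rout$ is closed, as in \cite[Remark~1]{oj}. We work with the closure $\overline{\Rout}$ only to cover infinite alphabets at the same time.
\end{remark}

The outer bound is that of \cite{fy}. Its proof is standard, and is included for completeness.

\begin{lemma} \label{lemma:outer}
$\mathcal{C}\subseteq\overline{\Rout}$.
\end{lemma}

\begin{IEEEproof}
Take a code of rates $(R_1,R_2)$ with error probability at most $\epsilon\le 1/2$. Put $r_1=\frac1n I(W_1;\boldsymbol{Y}_2|W_2)$ and $r_2=\frac1n I(W_2;\boldsymbol{Y}_1|W_1)$. Since the users' encoders ignore the downlink, $(W_1,W_2)\to\boldsymbol{Y}_0\to\boldsymbol{X}_0\to\boldsymbol{Y}_2$ is a Markov chain whose last step is a memoryless channel without feedback. Hence
\begin{align*}
nr_1&\le H(\boldsymbol{Y}_0|W_2)\le\sum_{t} H(Y_{0,t}|X_{2,t}),\\
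nr_1&\le I(\boldsymbol{X}_0;\boldsymbol{Y}_2)\le\sum_{t} I(X_{0,t};Y_{2,t})\le nI(X_0;Y_2).
\end{align*}
The last step is concavity, with $p(x_0)$ the average of the laws of the $X_{0,t}$. The symmetric bounds hold for $r_2$, with the same $p(x_0)$. As $X_{1,t}$ and $X_{2,t}$ are independent for each $t$, we get $(r_1,r_2)\in\Rout$. Fano's inequality gives $r_i\ge(1-\epsilon)R_i-h(\epsilon)$, where $h$ is the binary entropy. Let $\epsilon\to0$.
\end{IEEEproof}

\section{The Capacity Region} \label{sec:capacity}

\begin{theorem}[Ong and Johnson~\cite{oj}] \label{theorem}
For the restricted TWRC with any discrete deterministic uplink and any memoryless downlink $p^*$, we have $\mathcal{C}=\overline{\Rout}$. In particular, $\mathcal{C}=\Rout$ whenever $\Rout$ is closed, as it is for finite alphabets.
\end{theorem}

\subsection{A Random Code and Its Error Probability}

Fix a distribution
\begin{equation} \label{eq:law}
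p(q)p(x_1|q)p(x_2|q)\,p(x_0)p^*(y_1,y_2|x_0),
\end{equation}
where $Q$ takes finitely many values, and let $Y_0=f(X_1,X_2)$. The code is as follows.
\begin{itemize}
\item Draw $Q_1,\dotsc,Q_n$ independently from $p(q)$. Given these, draw all the codeword symbols $X_{i,t}(w)$ independently from $p(x_i|Q_t)$.
\item Independently of the above, draw all the values of the relay map $G$ independently from $p(x_0)$.
\item The code is known to all nodes, and a message pair determines the relay's entire input sequence. Knowing its own message, each user picks the other message so as to maximize the likelihood of what it received.
\end{itemize}

The error probability of user 2 is governed by two random variables, defined under \eqref{eq:law} by
\begin{equation*}
A\triangleq p(Y_0|X_2,Q),\qquad B\triangleq\frac{p(Y_2)}{p^*(Y_2|X_0)} .
\end{equation*}
Both are almost surely positive and have mean at most 1, and
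\begin{equation} \label{eq:logs}
\E\log A=-H(Y_0|X_2,Q),\quad \E\log B=-I(X_0;Y_2).
\end{equation}

\begin{lemma} \label{lemma:error}
For every $0<s\le1$, averaged over the code,
\begin{equation*}
\Pr\{\hat W_1\ne W_1\}\le n\,(M_1-1)^s\max\big\{\E[A^s],\E[B^s]\big\}^{n-1}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Fix the transmitted messages, and let
$T=(\boldsymbol{Q},\boldsymbol{X}_1,\boldsymbol{X}_2,\boldsymbol{Y}_0,\boldsymbol{X}_0,\boldsymbol{Y}_2)$
list the sequences that actually occur. The relay evaluates $G$ at $n$ strings of different lengths. So $\boldsymbol{X}_0$ is i.i.d., and $(\boldsymbol{X}_0,\boldsymbol{Y}_2)$ is independent of $\boldsymbol{Q}$ and the users' codebooks. The $n$ time slices of $T$ are therefore i.i.d.\ according to \eqref{eq:law}. Let $A_t,B_t$ be the values of $A,B$ at time $t$.

Consider a wrong message $w$ of user 1. Together with the true message of user 2, it would produce sequences $\boldsymbol{X}'_1,\boldsymbol{Y}'_0,\boldsymbol{X}'_0$. Its likelihood relative to the true message is
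\begin{equation*}
L_w=\prod_{t=1}^n\frac{p^*(Y_{2,t}|X'_{0,t})}{p^*(Y_{2,t}|X_{0,t})}.
\end{equation*}
Let $K$ be the first time $t$ with $Y'_{0,t}\ne Y_{0,t}$, and let $K=n$ if there is none.

{\em Before time $K$.} Given $T$, the symbols $X'_{1,t}$ are independent with laws $p(x_1|Q_t)$. The coincidences $f(X'_{1,t},X_{2,t})=Y_{0,t}$ thus occur independently with probabilities $A_t$, and
\begin{equation} \label{eq:before}
\Pr\{K=k\,|\,T\}\le\prod_{t<k}A_t .
\end{equation}

{\em After time $K$.} Condition on $T$ and $\boldsymbol{X}'_1$, which fix $K=k$. For $t\le k$ the two relay histories agree, so $X'_{0,t}=X_{0,t}$ and the $t$-th factor of $L_w$ is 1. For $t>k$, the symbols $X'_{0,t}$ are values of $G$ at distinct strings, none of which is a prefix of $\boldsymbol{Y}_0$. They are therefore still i.i.d.\ with law $p(x_0)$. Averaging over them turns each numerator into $p(Y_{2,t})$, so
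\begin{equation} \label{eq:after}
\E[L_w\,|\,T,K=k]=\prod_{t>k}B_t .
\end{equation}

An error requires $\sum_w L_w\ge1$, where $w$ runs over the $M_1-1$ wrong messages. By Markov's inequality, \eqref{eq:before}, and \eqref{eq:after},
\begin{equation*}
\Pr\{\hat W_1\ne W_1\,|\,T\}\le(M_1-1)\sum_{k=1}^n\,\prod_{t<k}A_t\prod_{t>k}B_t .
\end{equation*}
A probability is at most its own $s$-th power, and $(\sum_k z_k)^s\le\sum_k z_k^s$ for $z_k\ge0$. Apply these two facts and average over $T$. The factors of each product belong to different times, so
\begin{equation*}
\Pr\{\hat W_1\ne W_1\}\le(M_1-1)^s\sum_{k=1}^n\E[A^s]^{k-1}\,\E[B^s]^{n-k},
\end{equation*}
which implies the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{theorem}}

By Lemma~\ref{lemma:outer}, and since $\mathcal{C}$ is closed, it suffices to achieve $(R_1,R_2)=\lambda(r_1,r_2)$ for each $(r_1,r_2)\in\Rout$ and $0<\lambda<1$.

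The point $(r_1,r_2)$ is a weighted average of finitely many points of $\mathcal{R}_1$. Let $Q$ select among their input distributions with these weights, and take the $p(x_0)$ that puts $(r_1,r_2)$ in $\mathcal{R}_2$. This gives a distribution \eqref{eq:law} with
\begin{align*}
r_1&\le\min\{H(Y_0|X_2,Q),\,I(X_0;Y_2)\},\\
r_2&\le\min\{H(Y_0|X_1,Q),\,I(X_0;Y_1)\}.
\end{align*}

If $R_1=0$, then $M_1=1$ and user 2 cannot err. Otherwise $R_1<r_1$, so by \eqref{eq:logs} both $V=2^{R_1}A$ and $V=2^{R_1}B$ have $\E\ln V<0$. The function $s\mapsto\E[V^s]$ equals 1 at $s=0$, where its right derivative is $\E\ln V$.\footnote{For infinite alphabets, this is monotone convergence: as $s$ decreases from 1 to 0, $(V^s-1)/s$ decreases from the integrable variable $V-1$ to $\ln V$. The derivative may be $-\infty$.} Hence, for a small enough $s>0$,
\begin{equation*}
\gamma\triangleq2^{sR_1}\max\big\{\E[A^s],\E[B^s]\big\}<1 .
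\end{equation*}
Since $M_1-1\le2^{nR_1}$, Lemma~\ref{lemma:error} gives
\begin{equation*}
\Pr\{\hat W_1\ne W_1\}\le2^{sR_1}\,n\,\gamma^{n-1}\to0 .
\end{equation*}

Exchanging the users gives $\Pr\{\hat W_2\ne W_2\}\to0$ for the same random code. For each $n$, some realization of the code has a sum of error probabilities no larger than the average sum. So $(R_1,R_2)$ is achievable. $\hfill\blacksquare$

\begin{remark}
The proof also shows that, at these rate pairs, the error probability decays exponentially in the total number of channel uses.
\end{remark}

\section{Comparison with the Two-Step Proof} \label{sec:compare}

The proof in \cite{oj2} runs two coding arguments in series. The first recovers the relay's index from the downlink. The second recovers the message from the relay's sequence; in \cite{oj}, this step is quoted from Shannon's theorem on two-way channels~\cite{shannon}. Each argument has its own typical set and its own two error events. Because the relay must wait for a complete block, the scheme is then repeated over many blocks, and a second limit removes the rate loss. Lemma~\ref{lemma:error} replaces all three parts. It uses only independence, Markov's inequality, and two elementary facts about $s$-th powers.

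The outline in \cite[Sec.~V]{oj} also omits $Q$. It achieves a subset of $\mathcal{R}_1\cap\mathcal{R}_2$, and asserts that time sharing between the resulting codes fills $\Rout$. That assertion fails for some channels, as the following example shows.

Let $X_1,X_2\in\{0,\dotsc,63\}$. Let $f(x_1,x_2)=x_1+x_2$ if $x_1x_2=0$, and $f(x_1,x_2)=0$ otherwise. Let the downlink deliver the same three bits noiselessly to both users, so that $\mathcal{R}_2=[0,3]^2$. Since $\mathcal{R}_1$ contains $(6,0)$ and $(0,6)$, we have $(3,3)\in\Rout$. For independent inputs with $a=\Pr\{X_1\ne0\}$ and $b=\Pr\{X_2\ne0\}$,
\begin{equation*}
H(Y_0|X_2)\le1+6a(1-b),\quad H(Y_0|X_1)\le1+6b(1-a).
\end{equation*}
The product of $a(1-b)$ and $b(1-a)$ is at most $1/16$, so one of the two entropies is at most $5/2$. Thus $R_1+R_2\le11/2$ on $\mathcal{R}_1\cap\mathcal{R}_2$, and its closed convex hull misses $(3,3)$.

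This is why $Q$ is placed inside the code, both here and in \cite{oj2}. The example does not affect the theorem or its first proof in \cite{oj}.

\section{The Power-Constrained Case} \label{sec:power}

The codes of \cite{oj} carry no input constraint, but a Gaussian downlink normally has one. Suppose that $X_0$ is real and that $\sum_tX_{0,t}^2\le nP$ is required for every message pair, where $P>0$. Theorem~\ref{theorem} then holds with $\mathcal{R}_2$ restricted to inputs with $\E[X_0^2]\le P$.

For the converse, the averaged $p(x_0)$ in Lemma~\ref{lemma:outer} meets this restriction. For achievability, fix $\delta>0$ and append $\lceil\delta n\rceil$ channel uses in which the relay sends 0. Let the relay also switch permanently to 0 if its next symbol would bring its energy above $(1+\delta)nP$, and leave the decoders unchanged. The constraint now always holds. The original symbols $X_{0,t}$ are i.i.d., so by the law of large numbers the switch has vanishing probability. The rates shrink by a factor tending to $1/(1+\delta)$, and $\delta$ is arbitrary.

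For an additive white Gaussian noise downlink, $X_0\sim\mathcal{N}(0,P)$ maximizes both mutual informations, so $\mathcal{R}_2$ is a closed rectangle. With finite uplink alphabets, we again obtain $\mathcal{C}=\Rout$.

\end{document}
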